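# PAGE⁺: An Optimal Gradient Estimator for Nonnegative Losses, with No Full Pass and No Variance Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Under average smoothness, the PAGE method of Li, Bao, Zhang and Richtárik finds an $\epsilon$-stationary point of a nonconvex finite sum with $O(n+\sqrt n/\epsilon^2)$ gradients. The term $n$ is unavoidable in general, and the online version of PAGE assumes bounded variance. We ask what remains of these two costs when the components are losses, that is, nonnegative functions. We show that both disappear. In the large-data regime $n\gtrsim\epsilon^{-4}$, and in every dimension $d\ge1$, the optimal complexity is
$$\Theta\Big(\min\Big\{\frac{\sqrt n}{\epsilon^2},\ \frac{d}{\epsilon^4\log 2d}\Big\}\Big).$$
This includes the online case $n=\infty$, where the gradient variance may be infinite. The upper bound is attained by PAGE⁺, which changes only the large-batch step of PAGE. Its analysis rests on a new self-bounding inequality for average-smooth losses, whose best constant is $(1+o(1))\,d/\log d$. The lower bound holds for all randomized algorithms, even if a query reveals a whole component. We also obtain matching high-accuracy bounds for online problems under the Polyak–Łojasiewicz (PL) condition.

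## 1 Introduction

Variance-reduced methods are designed for risk minimization, where each component is the loss on one example. Such losses are almost always nonnegative. The complexity theory of these methods does not use this fact, and we show that it changes the answer.

### 1.1 The problem

We study
$$\min_{x\in\mathbb R^d} f(x):=\mathbb E_i[f_i(x)],\tag{1}$$
where each $f_i$ is continuously differentiable and may be nonconvex. In the *finite-sum* case, $i$ is uniform on $[n]$. In the *online* case, $i$ follows an arbitrary distribution and we write $n=\infty$.

A query at $(i,x)$ returns $f_i(x)$ and $\nabla f_i(x)$. For finite sums the algorithm may choose any index. Online, it may draw a fresh index or reuse an earlier one.

### 1.2 Gradient complexity

A random point $\hat x$ is an *$\epsilon$-approximate solution* if $\mathbb E\|\nabla f(\hat x)\|\le\epsilon$. The *gradient complexity* is the expected number of queries used to find one.

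Building on SARAH (Nguyen et al., 2017), both SPIDER (Fang et al., 2018) and PAGE (Li et al., 2021a) achieve $O(n+\sqrt n/\epsilon^2)$ under average smoothness. Fang et al. proved the lower bound $\Omega(\sqrt n/\epsilon^2)$ for $n\lesssim\epsilon^{-4}$. Li et al. (2021a) settled the remaining range by proving $\Omega(n)$. Peng et al. (2026) extended the full lower bound to individually smooth components and arbitrary randomized algorithms.

Online, the optimal complexity is $\Theta(\sigma^2/\epsilon^2+\sigma/\epsilon^3)$ for small $\epsilon$ when the variance is at most $\sigma^2$ (Arjevani et al., 2023). It is $\Theta(\epsilon^{-4})$ when the variance may grow quadratically with distance (Fazla et al., 2026). ZeroSARAH (Li et al., 2021b) avoids full gradients, but its bound then depends on $\mathbb E_i\|\nabla f_i(x^0)\|^2$. Each of these results pays either for a pass over the data or for a second moment of the gradients.

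The $\Omega(n)$ instance of Li et al. (2021a) is $f_i(x)=c\langle v_i,x\rangle+\frac L2\|x\|^2$, with orthogonal $v_i$ of equal length. If its average can decrease by $\Delta_0$ from the origin, then each component can decrease by $n\Delta_0$. A loss of moderate initial size cannot do this. This suggests our question:

> *For nonnegative, average-smooth losses, is either a full pass or a variance bound necessary? If not, what is the optimal complexity?*

If *each* $f_i\ge0$ is $L$-smooth, then the classical inequality
$$\|\nabla f_i(x)\|^2\le 2Lf_i(x)\tag{2}$$
controls the variance; see Srebro et al. (2010) and Khaled and Richtárik (2023) for its uses. Under average smoothness, (2) loses a factor $\sqrt n$, and it gives nothing online.

## 2 Our Contributions

Let $F_0$ bound the initial loss $f(x^0)$, and let $\Delta_0\le F_0$ bound the initial gap. For $\rho\ge0$, define
$$\tau:=\frac{LF_0}{\epsilon^2},\qquad \Lambda:=\frac d{\log 2d},\qquad B(\rho):=\min\{\sqrt n\,\rho,\ \Lambda\rho^2\},\qquad b(\rho):=\min\{n,B(\rho)\}.$$
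Terms containing $n$ are omitted when $n=\infty$.

**Table 1.** Gradient complexity under average smoothness, suppressing $L,\Delta_0,F_0$. In the last row, $F_*>0$ bounds the optimal loss and $\epsilon$ is the error in function value.

| Problem | Further assumption | Reference | Complexity |
|---|---|---|---|
| Finite-sum, $n\gtrsim\epsilon^{-4}$ | none | Li et al. (2021a) | $\Theta(n)$ |
| Finite-sum, $n\gtrsim\epsilon^{-4}$ | $f_i\ge0$ | **this paper** | $\Theta(\min\{\sqrt n/\epsilon^2,\ \Lambda/\epsilon^4\})$ |
| Online | variance $\le\sigma^2$ | Arjevani et al. (2023) | $\Theta(\sigma^2/\epsilon^2+\sigma/\epsilon^3)$ |
| Online | $f_i\ge0$ | **this paper** | $\Theta(\Lambda/\epsilon^4)$ |
| Online, PL, $\epsilon\to0$ | $f_i\ge0$ | **this paper** | $\Theta(\Lambda\kappa^2F_*^2/\epsilon^2)$ |

- We find the replacement for (2) under average smoothness (Theorem 1). Gradient norms have tails of order $t^{-4/3}$ at the scale $\sqrt{\Lambda Lf(x)}$. The exponent is sharp, and we determine the constant asymptotically.

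- We show that PAGE⁺ uses $O(b+\sqrt b\,L\Delta_0/\epsilon^2)$ gradients with $b=b(\tau)$ (Theorem 2). This has the form of the PAGE bound, but the batch size is set by the loss and the dimension.

- We prove a lower bound $\Omega(b(\tau))$ in every dimension (Theorem 3). For $n\ge\tau^2$, the bounds match up to absolute constants in all of $n,d,L,F_0,\epsilon$. In particular, the $\Omega(n)$ bound survives nonnegativity exactly when $n\lesssim\tau^2$.

- We give corresponding results under the PL condition (Theorems 4 and 5).

### 2.1 The PAGE⁺ gradient estimator

**Algorithm 1: PAGE⁺**

*Input:* point $x^0$, minibatch size $b'$, precisions $\rho_t\ge1$. Set $\eta=1/(2L)$ and $p=1/b'$.

1. $g^0=\mathrm{Refresh}(x^0,\rho_0)$.
2. For $t=0,\dots,T-1$, set $x^{t+1}=x^t-\eta g^t$ and
$$g^{t+1}=\begin{cases}\mathrm{Refresh}(x^{t+1},\rho_{t+1})&\text{with probability }p,\\[2pt] g^t+\frac1{b'}\sum_{i\in I'}\big(\nabla f_i(x^{t+1})-\nabla f_i(x^t)\big)&\text{with probability }1-p,\end{cases}$$
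where $I'$ consists of $b'$ independent samples.

*Output:* $\hat x$ uniform on $\{x^0,\dots,x^{T-1}\}$, or $x^T$ in the PL case.

The routine $\mathrm{Refresh}(x,\rho)$ uses the cheapest of three estimates.

- **(a) Full gradient.** Return $\nabla f(x)$.
- **(b) Plain minibatch.** Average $\lceil2\sqrt n\rho\rceil$ sampled gradients.
- **(c) Clipped minibatch.** Draw $s=\lceil(3000\rho)^2\rceil$ gradients and let $M$ be their largest norm. Draw $\lceil\Lambda s\rceil$ more, project each onto the ball of radius $M$, and average the projections.

Only (c) is available online. We have not optimized absolute constants.

The switching rule and the form of the potential function come from Li et al. (2021a). Clipping is a standard response to heavy-tailed gradients (Zhang et al., 2020). Shrinking norms while bounding the bias direction by direction follows Catoni and Giulini (2018). Setting the threshold from a separate sample is familiar from trimmed means (Lugosi and Mendelson, 2021).

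Those works assume moment bounds, whereas we derive a tail bound from the geometry of the losses. Directional moment bounds alone lead to sample sizes linear in $d$ (Cherapanamjeri et al., 2022). The factor $1/\log d$ comes from Theorem 1.

## 3 Notation and Assumptions

Norms are Euclidean and logarithms are natural. The symbols $O,\Omega,\Theta$ hide absolute constants, except in Table 1 and the informal discussion above. We write $f^*=\inf f$ and assume $f(x^0)-f^*\le\Delta_0$. The map $(i,x)\mapsto f_i(x)$ is measurable.

**Assumption 1 (Average $L$-smoothness).** For all $x,y$,
$$\mathbb E_i\|\nabla f_i(x)-\nabla f_i(y)\|^2\le L^2\|x-y\|^2.$$

**Assumption 2 (Nonnegative losses).** Every $f_i$ is nonnegative, and $f(x^0)\le F_0$.

Since PAGE⁺ uses no function values, it is enough for it that $\mathbb E_i[f_i(x^0)-\inf f_i]\le F_0$.

**Assumption 3 (PL condition).** For all $x$, $\|\nabla f(x)\|^2\ge2\mu(f(x)-f^*)$. We write $\kappa=L/\mu\ge1$.

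## 4 General Convergence Results

We first state the inequality behind PAGE⁺. We then give the convergence theorem and the lower bound, both of which allow $n=\infty$, and read off the finite-sum and online complexities.

### 4.1 Self-bounding under average smoothness

Let $\Gamma_d$ be the smallest constant such that
$$\mathbb P_i\big(\|\nabla f_i(x)\|\ge t\big)\le\Big(\frac{\Gamma_d\,Lf(x)}{t^2}\Big)^{2/3}\tag{3}$$
holds for every nonnegative average $L$-smooth family on $\mathbb R^d$, every $x$ and every $t>0$.

**Theorem 1 (Self-bounding inequality).** For every $d\ge1$ we have $\Gamma_d\le98\Lambda$. Moreover, $\Gamma_d=(1+o(1))\,d/\log d$ as $d\to\infty$.

The exponent in (3) cannot be raised. Take $f_i(x)=\frac{L}{2\sqrt\alpha}(x_1-1)^2$ with probability $\alpha$, and $f_i=0$ otherwise. At $x=0$ and $t=L/\sqrt\alpha$, the left side is $\alpha$, while $Lf(0)/t^2=\alpha^{3/2}/2$.

**Lemma 1 (Refresh).** Under Assumptions 1 and 2, for every $x$ and $\rho\ge1$, the routine $\mathrm{Refresh}(x,\rho)$ makes $O(b(\rho))$ queries and satisfies
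$$\mathbb E\|\mathrm{Refresh}(x,\rho)-\nabla f(x)\|^2\le\frac{Lf(x)}\rho.\tag{4}$$

### 4.2 Convergence for nonconvex finite-sum problems

**Theorem 2 (Convergence).** Let Assumptions 1 and 2 hold, with $\epsilon^2\le L\Delta_0\le LF_0$. Take $\rho_t\equiv16\tau$, and let $b$ be the cost of one refresh satisfying (4). Take $T=\lceil8L\Delta_0/\epsilon^2\rceil$ and $b'=\min\{T,\lceil\sqrt b\rceil\}$. Then PAGE⁺ returns an $\epsilon$-approximate solution, and
$$\#\mathrm{grad}\le2b+\frac{45\sqrt b\,L\Delta_0}{\epsilon^2}.$$
With the routine of Section 2.1, $b=O(b(\tau))$.

**Theorem 3 (Lower bound).** There is an absolute constant $C$ with the following property. Let $d\ge1$, $C\le n\le\infty$ and $C\epsilon^2\le L\Delta_0\le LF_0$. Suppose a randomized algorithm finds an $\epsilon$-approximate solution of every problem on $\mathbb R^d$ that satisfies Assumptions 1 and 2 and has gap at most $\Delta_0$. Then it makes $\Omega(b(\tau))$ queries in expectation on one of these problems.

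This remains true if all components are $L/3$-strongly convex and a query reveals the whole function $f_i$.

If $n\ge\tau^2$, then $b(\tau)=B(\tau)\ge\tau^2\ge(L\Delta_0/\epsilon^2)^2$. The first term of Theorem 2 therefore dominates.

**Corollary 1 (Optimal result for large finite sums).** Under the conditions of Theorem 3, if $n\ge L^2F_0^2/\epsilon^4$, the optimal gradient complexity is
$$\Theta\Big(\min\Big\{\frac{\sqrt n\,LF_0}{\epsilon^2},\ \frac d{\log2d}\cdot\frac{L^2F_0^2}{\epsilon^4}\Big\}\Big).$$

The first upper bound in this minimum needs only (2) and the analysis of PAGE. The second upper bound and the lower bound need the new arguments.

For $n\le\tau^2$ we have $b(\tau)=n$, and Theorem 2 gives the usual PAGE rate. In that range, Theorem 3 shows that the term $n$ is necessary even for nonnegative losses on the line.

**Remark.** Without a sign constraint, average and individual smoothness have the same dimension-free complexity (Peng et al., 2026). For losses they differ. If every $f_i$ is $L$-smooth, then by (2) a plain minibatch of size $\lceil2\rho\rceil$ satisfies (4). Theorem 2 then gives $O(\tau^{3/2})$ for all $n$ and $d$, which is below the bound of Corollary 1.

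### 4.3 Convergence for nonconvex online problems

Setting $n=\infty$ in Theorems 2 and 3 gives the following.

**Corollary 2 (Optimal result for online problems).** Let $C\epsilon^2\le L\Delta_0\le LF_0$. Under Assumptions 1 and 2 alone, the optimal online gradient complexity in dimension $d$ is
$$\Theta\Big(\frac d{\log2d}\cdot\frac{L^2F_0^2}{\epsilon^4}\Big).$$
This is also the optimal number of samples for a learner with unlimited access to each sampled loss.

**Remark.** Clipping matters for this rate. For large $d$, a plain minibatch needs $\Omega(\Lambda^2\rho^2)$ samples in the worst case to have squared error at most $Lf(x)/\rho$ with probability $2/3$ (Appendix A.2). Estimate (c) uses $O(\Lambda\rho^2)$.

## 5 Better Convergence under PL Condition

Under Assumption 3, the optimal loss takes over the role of the initial loss. Let $F_*\ge f^*$ be a known bound. We increase the precision during the run, in the spirit of the growing batches of Fatkhullin et al. (2022).

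**Theorem 4 (Convergence under PL).** Let Assumptions 1–3 hold and let $\epsilon\le\Delta_0$. Take
$$\epsilon_t=2\Delta_0\Big(1-\frac1{4\kappa}\Big)^t,\qquad\rho_t=2\kappa\Big(1+\frac{F_*}{\epsilon_t}\Big),\qquad b'=\lfloor\min\{\kappa,\sqrt n\}\rfloor,$$
and let $T$ be the first index with $\epsilon_T\le\epsilon$. Then $\mathbb E f(x^T)-f^*\le\epsilon$ and
$$\#\mathrm{grad}=O\Big(B(\kappa)\log\frac{2\Delta_0}\epsilon+B\Big(\frac{\kappa F_*}\epsilon\Big)\Big).$$

**Theorem 5 (Lower bound under PL).** There is an absolute constant $C$ with the following property. Let $d\ge1$, $C\le n\le\infty$, $\kappa\ge3$ and $\min\{\Delta_0,F_*\}\ge C\epsilon$. Consider nonnegative families that satisfy Assumptions 1 and 3, with gap at most $\Delta_0$ and $f^*\le F_*$. Any randomized algorithm guaranteeing $\mathbb Ef(\hat x)-f^*\le\epsilon$ on this class needs $\Omega(b(\kappa F_*/\epsilon))$ expected queries in the worst case.

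Since $B(\lambda\rho)\ge\lambda B(\rho)$ for $\lambda\ge1$, the two bounds match in the following range.

**Corollary 3.** Under the conditions of Theorem 5, suppose that $F_*/\epsilon\ge\log(2\Delta_0/\epsilon)$ and $n\ge(\kappa F_*/\epsilon)^2$. Then the optimal complexity is
$$\Theta\Big(\min\Big\{\frac{\sqrt n\,\kappa F_*}{\epsilon},\ \frac d{\log2d}\cdot\frac{\kappa^2F_*^2}{\epsilon^2}\Big\}\Big).$$

## 6 Conclusion

For nonnegative average-smooth losses, neither a pass over a large data set nor a variance bound is needed. The cost is that of estimating a single gradient, which we determined up to constants in every dimension. We have not determined how the term $\sqrt n\,L\Delta_0/\epsilon^2$ depends on the dimension when $n<\tau^2$. We also do not claim that the logarithmic term in Theorem 4 is optimal.

## A Missing Proofs for the Self-Bounding Inequality

We use three published facts in the appendices.

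- **(F1) Gaussian Poincaré inequality** (Boucheron et al., 2013, Theorem 3.20). If $z\sim N(0,\gamma^2I)$ and $R$ is continuously differentiable, then $\operatorname{Var}R(z)\le\gamma^2\,\mathbb E\|\nabla R(z)\|^2$.
- **(F2) Spherical caps** (Ball, 1997, Lemma 2.2). If $\theta$ is uniform on the unit sphere of $\mathbb R^d$, $\|e\|=1$ and $t\ge0$, then $\mathbb P(\langle\theta,e\rangle\ge t)\le e^{-dt^2/2}$.
- **(F3) Gaussian matrices** (Davidson and Szarek, 2001, Theorem II.13). A $d\times k$ standard Gaussian matrix has operator norm above $\sqrt d+\sqrt k+t$ with probability at most $e^{-t^2/2}$.

Let $Q$ denote the standard Gaussian upper tail. It satisfies $Q(u)\ge\frac14e^{-u^2}$ for $u\ge0$, and $\log Q(u)\sim-u^2/2$ as $u\to\infty$.

### A.1 Proof of Theorem 1: upper bounds

We evaluate a component at a Gaussian point. Its linear part has Gaussian tails, while average smoothness makes its nonlinear part almost constant. A large gradient would therefore force the component below zero.

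**Step 1: all gradients are large.** Translate so that $x=0$. Write $a_i=\nabla f_i(0)$ and $F=f(0)$, which we may take to be finite. Suppose that $\|a_i\|\ge t$ for every $i$. Then $F>0$, because a nonnegative function has zero gradient wherever it vanishes.

Let $z\sim N(0,\gamma^2I)$ with $\gamma^2=2F/(Ld)$, and put
$$R_i(z)=f_i(z)-f_i(0)-\langle a_i,z\rangle.$$
Assumption 1, together with integration along the segment from $0$ to $z$, gives
$$\mathbb E_i\|\nabla R_i(z)\|^2\le L^2\|z\|^2,\qquad\mathbb E_i|R_i(z)|\le\tfrac L2\|z\|^2.\tag{5}$$
Let $m_i=\mathbb E_zf_i(z)=f_i(0)+\mathbb E_zR_i(z)\ge0$ and $v_i=\operatorname{Var}_zR_i(z)$. By (5) and (F1),
$$\mathbb E_im_i\le F+\tfrac12L\gamma^2d=2F,\qquad\mathbb E_iv_i\le L^2\gamma^4d=\frac{4F^2}d.$$

Fix $\delta\in(0,1]$. Since $\frac1{1+\delta}+\frac\delta3<1$, Markov's inequality gives an index $i$ with
$$m_i\le2(1+\delta)F,\qquad v_i\le\frac{12F^2}{\delta d}.$$
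For this index,
$$0\le f_i(z)=m_i+\langle a_i,z\rangle+\big(R_i(z)-\mathbb E_zR_i\big).$$
Hence, for $\lambda>0$, the event $\langle a_i,z\rangle\le-(2+2\delta+\lambda)F$ forces $R_i(z)-\mathbb E_zR_i\ge\lambda F$. Put
$$y=\frac{2F}{\gamma t}=\frac{\sqrt{2LFd}}t.$$
The variable $\langle a_i,z\rangle$ is centered Gaussian with standard deviation at least $\gamma t$. Chebyshev's inequality therefore yields
$$Q\big((1+\delta+\lambda/2)\,y\big)\le\frac{12}{\delta\lambda^2d}.\tag{6}$$

Taking $\delta=1$ and $\lambda=10$ gives $\frac14e^{-49y^2}\le\frac1{8d}$. Thus $49y^2\ge\log2d$, which is $t^2\le98\Lambda LF$.

For fixed $\delta,\lambda$ and $d\to\infty$, (6) gives $(1+\delta+\lambda/2)^2y^2\ge(2-o(1))\log d$, uniformly over families. Since $\delta$ and $\lambda$ can be arbitrarily small, $t^2\le(1+o(1))LF\,d/\log d$.

We have shown that $t^2\le c_dLF$ for a constant $c_d$ satisfying both claimed upper bounds.

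**Step 2: conditioning.** For a general family, let $\alpha=\mathbb P_i(\|\nabla f_i(x)\|\ge t)$ and suppose $\alpha>0$. Condition the distribution of $i$ on this event. The resulting family is average $L/\sqrt\alpha$-smooth. By nonnegativity, its mean value at $x$ is at most $f(x)/\alpha$. Step 1 gives $t^2\le c_dLf(x)\alpha^{-3/2}$, which is (3) with constant $c_d$. ∎

By (3), $\nabla f_i(x)$ is integrable wherever $f(x)<\infty$. Together with (5), this shows under Assumptions 1 and 2 that $f$ is finite everywhere and that $\nabla f=\mathbb E_i\nabla f_i$. Jensen's inequality then shows that $f$ is $L$-smooth.

### A.2 Proof of Theorem 1: sharpness

Define $\psi\in C^2(\mathbb R)$ by $\psi=0$ on $(-\infty,-3]$ and $\psi''(u)=\max\{0,1-|u+2|\}$. Then $\psi$ is nonnegative and convex, $\psi'$ and $\psi''$ take values in $[0,1]$, and $\psi(u)=u+2$ for $u\ge-1$.

For $a\in\mathbb R^d$ and $D\ge0$, put
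$$q_a(x)=\tfrac12\|x\|^2-\langle a,x\rangle+D,\qquad h_a(x)=\psi(q_a(x)).$$
This is the quadratic of Li et al. (2021a), smoothly truncated from below. It is convex and nonnegative, with $h_a(0)=D+2$ and $\nabla h_a(0)=-a$. Its Hessian is
$$\nabla^2h_a(x)=\psi'(q_a(x))\,I+\psi''(q_a(x))\,(x-a)(x-a)^\top.\tag{7}$$
Call $a$ *truncated at $x$* if $q_a(x)<-1$. Only then can the second term of (7) be nonzero. In that case
$$\langle a,x\rangle>D+1+\tfrac12\|x\|^2,\qquad\|x-a\|\le\|a\|.\tag{8}$$
A $C^2$ family is average $L$-smooth if $\mathbb E\|\nabla^2h_a(x)v\|^2\le L^2$ for all $x$ and all unit $v$. This follows by integrating along segments and applying Jensen's inequality.

Fix $D,\delta>0$. Let $a$ be uniform on the sphere of radius $\sigma$, where $\sigma^2=dD/((1+\delta)\log d)$. No $a$ is truncated at $0$. For $x\ne0$, let $e=x/\|x\|$ and let $A$ be the event that $a$ is truncated at $x$. On $A$, (8) gives
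$$\langle a,e\rangle\ge\max\{\sqrt{2D},\ \|x\|/2\}.$$
By (F2), $\mathbb P(A)\le d^{-(1+\delta)}$. Also, on $A$ we have $|\langle x-a,v\rangle|\le2|\langle a,e\rangle|+|\langle a,v\rangle|$ for every unit $v$.

By (F2) again, each one-dimensional marginal of $a$ has $L^{2r}$ norm at most $C_r\sigma/\sqrt d$. Hölder's inequality gives
$$\mathbb E\big[\mathbf 1_A\|x-a\|^2\langle x-a,v\rangle^2\big]\le9C_r^2\,\frac{\sigma^4}d\,d^{-(1+\delta)(1-1/r)}.$$
Choose $r$ with $(1+\delta)(1-1/r)>1$. The right side then tends to zero, uniformly in $x$ and $v$. By (7), the family is average $(1+o(1))$-smooth.

Applying (3) at $x=0$ and $t=\sigma$ gives
$$\Gamma_d\ge(1-o(1))\,\frac{D}{(D+2)(1+\delta)}\cdot\frac d{\log d}.$$
Letting $D\to\infty$ and $\delta\to0$ completes the proof. ∎

To verify the remark in Section 4.3, take $D=\delta=1$ and a minibatch size $b$. Let a component be $\sqrt b\,h_a$ with probability $1/b$, and zero otherwise. Then $L=1+o(1)$, $f(0)=3/\sqrt b$ and $\nabla f(0)=0$. With probability at least $1/e>1/3$, exactly one of the $b$ samples is nonzero. The squared error of the plain average is then $\sigma^2/b=\Omega(\Lambda Lf(0)/\sqrt b)$. This is at most $Lf(0)/\rho$ only if $b=\Omega(\Lambda^2\rho^2)$.

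## B Missing Proofs for the Convergence of PAGE⁺

### B.1 Proof of Lemma 1

The three estimates cost $n$, $O(\sqrt n\rho)$ and $O(\Lambda\rho^2)$, so the cheapest costs $O(b(\rho))$. Estimate (a) is exact.

For (b), Assumption 1 makes each component $\sqrt nL$-smooth. By (2), $\mathbb E_i\|\nabla f_i(x)\|^2\le2\sqrt nLf(x)$, and (4) follows.

For (c), write $a=\nabla f_i(x)$ for a fresh sample and $\Sigma_j=\sqrt{\Gamma_jLf(x)}$. Apply (3) to the family, and also to its restriction to the line through $x$ in a unit direction $v$. This gives
$$\mathbb P(\|a\|\ge t)\le(\Sigma_d/t)^{4/3},\qquad\mathbb P(|\langle a,v\rangle|\ge t)\le(\Sigma_1/t)^{4/3}.$$
Let $\Pi_M$ be the projection onto the ball of radius $M$. Conditionally on $M$, we split the mean squared error into squared bias and variance.

*Bias.* Let $q=\mathbb P(\|a\|>M\mid M)$. The vector $a-\Pi_Ma$ is $a$ times a scalar in $[0,1]$, and it vanishes unless $\|a\|>M$. For every unit $v$,
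$$\mathbb E[\langle a-\Pi_Ma,v\rangle\mid M]\le\int_0^\infty\min\{q,(\Sigma_1/t)^{4/3}\}\,dt=4\Sigma_1q^{1/4}.$$
By exchangeability of $s+1$ samples, $\mathbb Eq\le1/(s+1)$. So the expected squared bias is at most $16\Sigma_1^2/\sqrt s$.

*Variance.* We have $\mathbb P(M>t)\le\min\{1,s(\Sigma_d/t)^{4/3}\}$. Using independence and splitting the integral at $t_0=\Sigma_ds^{3/4}$,
$$\begin{aligned}\mathbb E\|\Pi_Ma\|^2&=\int_0^\infty2t\,\mathbb P(\|a\|>t)\,\mathbb P(M>t)\,dt\\&\le\int_0^{t_0}2\Sigma_d^{4/3}t^{-1/3}\,dt+\int_{t_0}^\infty2s\Sigma_d^{8/3}t^{-5/3}\,dt=6\Sigma_d^2\sqrt s.\end{aligned}$$
Averaging $\lceil\Lambda s\rceil$ projections therefore gives expected variance at most $6\Sigma_d^2/(\Lambda\sqrt s)$.

Theorem 1 gives $\Gamma_1\le142$ and $\Gamma_d\le98\Lambda$. The total error is at most
$$\frac{(16\cdot142+6\cdot98)\,Lf(x)}{\sqrt s}=\frac{2860\,Lf(x)}{\sqrt s}\le\frac{Lf(x)}\rho.\qquad∎$$

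### B.2 Proof of Theorem 2

Define
$$G_t=\mathbb E\|\nabla f(x^t)\|^2,\qquad V_t=\mathbb E\|g^t-\nabla f(x^t)\|^2,\qquad\Phi_t=\mathbb Ef(x^t)-f^*+\frac\eta pV_t.$$

**Lemma 2.** If every refresh satisfies (4), then $\frac\eta pV_0\le b'f(x^0)/(2\rho_0)$ and
$$\Phi_{t+1}\le\Phi_t-\frac\eta2(G_t+V_t)+\frac{\Phi_{t+1}+f^*}{2\rho_{t+1}}.\tag{9}$$

*Proof.* The first claim is (4). Put $X_t=\mathbb E\|x^{t+1}-x^t\|^2$. Lemma 2 of Li et al. (2021a) states that, for $L$-smooth $f$ and any $x$, $g$ and $\eta>0$,
$$f(x-\eta g)\le f(x)-\frac\eta2\|\nabla f(x)\|^2-\Big(\frac1{2\eta}-\frac L2\Big)\|\eta g\|^2+\frac\eta2\|g-\nabla f(x)\|^2.$$
With $\eta=1/(2L)$, this gives
$$\mathbb Ef(x^{t+1})\le\mathbb Ef(x^t)-\tfrac\eta2G_t-\tfrac L2X_t+\tfrac\eta2V_t.$$

A difference step adds to the old error a conditionally centered term whose second moment is at most $L^2X_t/b'$. A refresh replaces the old error. Hence
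$$V_{t+1}\le(1-p)V_t+\frac{L^2}{b'}X_t+\frac{pL}{\rho_{t+1}}\mathbb Ef(x^{t+1}).$$
This step does not require the refresh to be unbiased. All these quantities are finite, by induction on $t$.

Add $\eta/p$ times the last inequality to the one before it. The terms in $X_t$ cancel because $pb'=1$. Finally, use $\mathbb Ef(x^{t+1})\le\Phi_{t+1}+f^*$. ∎

*Proof of Theorem 2.* Write $\rho=16\tau$, and note that $b'\le T\le9L\Delta_0/\epsilon^2\le\rho$. Lemma 2 gives $\Phi_0+f^*\le\frac32F_0$ and
$$\Big(1-\frac1{2\rho}\Big)(\Phi_{t+1}+f^*)\le\Phi_t+f^*.$$
Since $(1-\frac1{2\rho})^T\ge\frac12$, we obtain $\Phi_t+f^*\le3F_0$ for all $t\le T$. Summing (9) and using $\Phi_T\ge0$,
$$\frac\eta2\sum_{t<T}G_t\le\Delta_0+\frac{b'F_0}{2\rho}+\frac{3TF_0}{2\rho}\le\Delta_0+\frac{2TF_0}\rho.$$
Therefore
$$\mathbb E\|\nabla f(\hat x)\|^2\le\frac{4L\Delta_0}T+\frac{8LF_0}\rho\le\epsilon^2,$$
and Jensen's inequality gives the accuracy claim. The expected cost is at most
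$$b+T\Big(\frac b{b'}+2b'\Big)\le2b+5T\sqrt b\le2b+\frac{45\sqrt b\,L\Delta_0}{\epsilon^2}.\qquad∎$$

### B.3 Proof of Theorem 4

Assumption 3 and $p\ge1/\kappa$ give $\frac\eta2(G_t+V_t)\ge\Phi_t/(2\kappa)$. By the choice of $\rho_t$,
$$\frac{\epsilon_t+F_*}{2\rho_t}=\frac{\epsilon_t}{4\kappa}.\tag{10}$$

We show by induction that $\Phi_t\le\epsilon_t$. Since $f(x^0)\le\epsilon_0+F_*$, Lemma 2 and (10) give $\Phi_0\le\Delta_0+b'\epsilon_0/(4\kappa)\le\epsilon_0$. If $\Phi_t\le\epsilon_t$, then (9), (10) and $\epsilon_{t+1}\le\epsilon_t$ give
$$\begin{aligned}\Big(1-\frac1{2\rho_{t+1}}\Big)\Phi_{t+1}&\le\Big(1-\frac1{2\kappa}\Big)\epsilon_t+\frac{F_*}{2\rho_{t+1}}\\&\le\Big(1-\frac1{4\kappa}\Big)\epsilon_t-\frac{\epsilon_{t+1}}{2\rho_{t+1}}=\Big(1-\frac1{2\rho_{t+1}}\Big)\epsilon_{t+1}.\end{aligned}$$
This proves the accuracy claim. Also, $T=O(\kappa\log(2\Delta_0/\epsilon))$ and $\epsilon_T\ge3\epsilon/4$.

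Suppose first that $\sqrt n<\kappa$. Each refresh costs at most $n$, so the total cost is $O(n+T\sqrt n)=O(B(\kappa)\log(2\Delta_0/\epsilon))$.

Now suppose that $\sqrt n\ge\kappa$. Then $p\le2/\kappa$ and $\kappa^2\le B(\kappa)$. The difference steps cost $O(\kappa T)$, which is within the claimed bound. A refresh at time $t$ costs $O(B(\kappa)+B(\kappa F_*/\epsilon_t))$. Since $B(\lambda\rho)\le\lambda B(\rho)$ for $\lambda\le1$,
$$p\sum_{t\le T}B\Big(\frac{\kappa F_*}{\epsilon_t}\Big)\le p\,B\Big(\frac{\kappa F_*}{\epsilon_T}\Big)\sum_{j\ge0}\Big(1-\frac1{4\kappa}\Big)^j=O\Big(B\Big(\frac{\kappa F_*}\epsilon\Big)\Big).$$
Adding $O(pT\,B(\kappa))$ and the cost of the initial refresh completes the proof. ∎

## C Missing Proofs for the Lower Bounds

In the hard instance only one component in $K$ is informative, and about $k$ informative components are needed to locate the minimizer. The informative components are truncated quadratics. Truncation creates large curvature, so we must ensure that few components are truncated at any one point. We obtain this from an upper restricted isometry bound, proved by the usual union bound (Candès and Tao, 2005).

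### C.1 The hard instance

Take $x^0=0$. Fix integers $K\ge1$ and $1\le k\le\Lambda$, and note that $k\le d$. Put $m=10^6k^2$ and $n_0=mK$. Let $u,\xi_1,\dots,\xi_m$ be independent $N(0,I/d)$ vectors, and set
$$a_j=\frac{u+\sqrt k\,\xi_j}{18},\qquad\bar a=\frac1m\sum_{j=1}^ma_j.$$

**Lemma 3.** With probability at least $0.98$,
$$\sum_{j\in J}\langle a_j,v\rangle^2\le(k+|J|)\|v\|^2\qquad\text{for all }J\subseteq[m],\ v\in\mathbb R^d.\tag{11}$$

*Proof.* We have $k\log m\le14k+2k\log d\le16d$. Apply (F3) with $t=7\sqrt d$ and take a union bound over the at most $m^k$ subsets of size $k$. Except with probability $e^{16d-49d/2}\le e^{-8}$, every matrix formed from at most $k$ of the $\xi_j$ has norm at most $9$. By Markov's inequality, $\|u\|\le9$ except with probability $1/81$.

On these events, split $J$ into $\lceil|J|/k\rceil$ sets of size at most $k$. For unit $v$,
$$\sum_{j\in J}\langle a_j,v\rangle^2\le\frac{2\cdot81}{18^2}\big(|J|+k\lceil|J|/k\rceil\big)\le k+|J|.\qquad∎$$

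Let $h_j=h_{a_j}$ be the function of Appendix A.2 with $D=0$, and let $\bar h=\frac1m\sum_jh_j$.

**Lemma 4.** If (11) holds, then the family $(h_j)$ is average $2$-smooth, $\|\bar a\|^2\le2$, and
$$\|\nabla\bar h(x)-(x-\bar a)\|\le2\cdot10^{-6}\qquad\text{for all }x.\tag{12}$$

*Proof.* Taking $J=[m]$ in (11) gives $\|\bar a\|^2\le2$. Taking singletons gives $\|a_j\|^2\le2k$.

Let $A$ be the set of $j$ such that $a_j$ is truncated at $x$. If $A$ is nonempty, then $x\ne0$, and (8) and (11) give
$$|A|\big(1+\tfrac12\|x\|^2\big)^2\le(k+|A|)\|x\|^2.$$
The square on the left is at least $2\|x\|^2$, so $|A|\le k$. It is also at least $\|x\|^4/4$, so $|A|\,\|x\|^2\le8k$.

By (8), $\|x-a_j\|^2\le2k$ for $j\in A$. For unit $v$ we therefore have
$$\sum_{j\in A}\|x-a_j\|^2\langle x-a_j,v\rangle^2\le2k\big(2|A|\,\|x\|^2+2(k+|A|)\big)\le40k^2\le m.$$
By (7) and Minkowski's inequality, $\big(\frac1m\sum_j\|\nabla^2h_j(x)v\|^2\big)^{1/2}\le2$.

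Finally, $\nabla h_j(x)=\psi'(q_{a_j}(x))(x-a_j)$, and $\psi'(q_{a_j}(x))=1$ for $j\notin A$. The left side of (12) is thus at most $|A|\sqrt{2k}/m\le2\cdot10^{-6}$. ∎

Fix $\nu\in(0,1]$ and a uniformly random injection $\pi:[m]\to[n_0]$, independent of the vectors. Define $n_0$ base components by
$$f_i(x)=\frac\nu2\|x\|^2+\begin{cases}\sqrt K\,h_j(x)&\text{if }i=\pi(j),\\0&\text{if }i\notin\pi([m]).\end{cases}$$
For finite $n\ge n_0$, repeat each base component $\lfloor n/n_0\rfloor$ times and fill the remaining places with $\frac\nu2\|x\|^2$. Online, sample the base components uniformly. In both cases,
$$f(x)=\frac\nu2\|x\|^2+w\bar h(x),\qquad\frac1{2\sqrt K}\le w\le\frac1{\sqrt K},$$
where $w$ depends only on $n,K,k$.

All components are nonnegative and $\nu$-strongly convex. At most a fraction $1/K$ of them contain some $h_j$. If (11) holds, Lemma 4 and Minkowski's inequality show that the family is average $3$-smooth and that $f$ is $(\nu+2w)$-smooth. Moreover,
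$$f(0)=2w,\qquad f(0)-f^*\le\frac{\|\nabla f(0)\|^2}{2\nu}=\frac{w^2\|\bar a\|^2}{2\nu}\le\frac{w^2}\nu.\tag{13}$$

**Lemma 5.** Suppose that, on every instance above satisfying (11), an algorithm returns $\hat x$ with $\|\nabla f(\hat x)\|\le w/600$ with probability at least $3/4$. Then on one such instance it makes at least $Kk/80$ queries in expectation. This holds even if queries reveal whole components.

*Proof.* Any query, finite-sum or online, can be simulated by revealing at most one base component. Put $N=Kk/20$ and suppose the conclusion fails. By Markov's inequality, on each instance satisfying (11), the algorithm succeeds within $N$ queries with probability at least $1/2$.

Run it on the random instance, and stop it with output $0$ if it attempts more than $N$ queries. By Lemma 3,
$$\mathbb P\big(\text{(11) holds and }\|\nabla f(\hat x)\|\le w/600\big)\ge0.49.\tag{14}$$

Let $S\subseteq[m]$ be the set of informative components revealed. Given the past, a new base index is informative with probability at most $m/(n_0-N)\le2/K$. Hence $\mathbb E|S|\le k/10$, and so $\mathbb P(|S|>k)\le0.1$.

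Now condition on $\pi$, the algorithm's randomness and the transcript. Each choice of a vector to reveal depends only on the vectors already revealed. The conditional law of $u$ is therefore Gaussian with covariance $I/(d(1+|S|/k))$. The unrevealed $\xi_j$ keep their original law and are independent of $u$.

When $|S|\le k$, it follows that $\bar a$ is conditionally Gaussian with covariance $\varsigma^2I$, where
$$\varsigma^2\ge\frac{(1-k/m)^2}{18^2\cdot2d}\ge\frac1{26^2d}.$$
Its density is at most $(2\pi\varsigma^2)^{-d/2}$, and a ball of radius $r$ has volume at most $(2\pi er^2/d)^{d/2}$. The point $\hat a=(1+\nu/w)\hat x$ is fixed under the conditioning. Thus the conditional probability that $\|\hat a-\bar a\|\le1/500$ is at most
$$\big(26\sqrt e/500\big)^d\le0.1.$$

If (11) holds and $\|\hat a-\bar a\|>1/500$, then (12) gives
$$\|\nabla f(\hat x)\|\ge w\big(\|\hat a-\bar a\|-2\cdot10^{-6}\big)>w/600.$$
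So the probability in (14) is at most $0.2$, a contradiction. ∎

### C.2 Proofs of Theorems 3 and 5

Let $C_1=48\cdot600^2$ and $C=12C_1$. Given $\rho\ge C$ and $n\ge C$, choose
$$K=\Big\lfloor\min\Big\{\frac n{10^6},\ \frac{\rho^2}{C^2}\Big\}\Big\rfloor,\qquad k=\Big\lfloor\min\Big\{\sqrt{\frac n{10^6K}},\ \Lambda\Big\}\Big\rfloor.$$
Then $K,k\ge1$ and $n_0\le n$. Since $\Lambda\ge1$,
$$Kk=\Omega\big(\min\{\sqrt{nK},\ \Lambda K\}\big)=\Omega\big(\min\{n,\ \sqrt n\rho,\ \Lambda\rho^2\}\big)=\Omega(b(\rho)).\tag{15}$$

For a scale $Z>0$, replace every component by $Zf_i\big(\sqrt{L/(3Z)}\,x\big)$. Under (11), the new family is average $L$-smooth, and its components are $L\nu/3$-strongly convex. Function values are multiplied by $Z$, and squared gradient norms by $LZ/3$.

*Proof of Theorem 3.* Take $\rho=\tau$, $\nu=1$ and $Z=C_1\epsilon^2/(Lw^2)$. By (13), the scaled gap is at most $C_1\epsilon^2/L\le\Delta_0$. The scaled initial loss is
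$$2wZ\le\frac{4C_1\sqrt K\,\epsilon^2}L\le F_0.$$
So every instance satisfying (11) belongs to the class.

The gradient threshold $w/600$ scales to $4\epsilon$. By Markov's inequality, an $\epsilon$-approximate solution meets this threshold with probability at least $3/4$. Lemma 5 and (15) give the result. ∎

*Proof of Theorem 5.* Take $\rho=\kappa F_*/\epsilon$, $\nu=\max\{3/\kappa,w\}$ and $Z=C_1\epsilon\nu/(2w^2)$. The scaled objective is $\mu$-strongly convex, so it satisfies Assumption 3. By (13), its gap is at most $C_1\epsilon/2\le\Delta_0$. Its minimum value is at most
$$2wZ=\frac{C_1\epsilon\nu}w\le C_1\epsilon\max\Big\{1,\frac{6\sqrt K}\kappa\Big\}\le F_*.$$
So every instance satisfying (11) belongs to the class.

Before scaling, $f$ is $3\nu$-smooth because $w\le\nu$. Hence $f(x)-f^*\ge\|\nabla f(x)\|^2/(6\nu)$. An unscaled gradient norm above $w/600$ therefore implies a scaled error above
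$$\frac{Zw^2}{6\cdot600^2\,\nu}=4\epsilon.$$
By Markov's inequality, this happens with probability at most $1/4$. Lemma 5 and (15) give the result. ∎
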